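\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Support recovery by projection]{Exact support recovery in
multi-penalty regularization by means of a single projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Motivated by unmixing problems in which a sparse signal is perturbed
before it is measured, Grasmair and Naumova derived conditions under
which a combination of an $\ell^1$-penalty and a quadratic penalty
identifies the support of the signal. We give a short, self-contained
proof of their result with the same constants. It rests on one
observation: a vector with entries outside the true support is strictly
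improved by a suitable projection. The proof uses no subdifferential,
no candidate solution and no dual certificate. It covers all minimizers,
in the single-penalty and the multi-penalty case at once. Since it does
not depend on the convexity of the penalty, it also applies to
$\ell^p$-penalties with $0<p<1$.
\end{abstract}

\section{Introduction}

In audio processing and in medical imaging, the signal of interest is
often mixed with other sources before any measurement is taken. A basic
model of this situation is the unmixing problem
\begin{equation}\label{eq:model}
  y=A(u^\dagger+v^\dagger),
\end{equation}
where $A\in\R^{m\times N}$ is known, $u^\dagger$ is sparse, and the
noise $v^\dagger$ has small entries. For $m\ll N$ the measurement
amplifies noise of this kind, an effect known as \emph{noise folding}
\cite{AE11}, and the support of $u^\dagger$ becomes hard to identify.

Decoders that treat signal and noise differently were proposed in
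\cite{AFP15,NP14}. In \cite{GN16}, Grasmair and Naumova analyze the
functional
\begin{equation}\label{eq:multi}
  T_{\alpha,\beta}(u,v):=\frac12\|A(u+v)-y\|_2^2
  +\alpha\|u\|_1+\frac\beta2\|v\|_2^2,
\end{equation}
which in statistics defines the lava estimator \cite{CHL17}. Their main
result \cite[Proposition~2]{GN16} gives an explicit range of parameters
for which the first component of the minimizer has the support of
$u^\dagger$. They obtain it by reducing \eqref{eq:multi} to
$\ell^1$-regularization, for which we know of three lines of proof.

The most common one characterizes minimizers by a subdifferential
inclusion, constructs a candidate, checks its signs, and checks the
inclusion off the support \cite{Fuchs05,ZY06,Wainwright09}. Other
minimizers must then be excluded by a further argument; see
\cite[Section~5.1]{MP26} for a recent instance. The proof in
\cite{GN16} is of this type. It leaves uniqueness aside, and the
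follow-up work \cite{GKN20} assumes it. Second, Tropp \cite{Tropp06}
solves the problem restricted to the true support and uses its
subgradient condition to show that perturbations increase the
functional. After the reduction, the result of \cite{GN16} can also be
deduced from his Theorem~8, as stated in \cite[Theorem~3.1]{LST11}.
Third, van de Geer and B\"uhlmann \cite[Lemmas~6.1 and~6.2]{vdGB09},
working there without noise, apply block elimination to the optimality
system of an arbitrary minimizer. Theirs is the shortest earlier
argument known to us, and the closest to ours.

In this paper we replace the optimality system by a comparison of two
values of the functional. Given any $u$, we replace the columns of $A$
outside the true support by their projections onto the span of the
columns inside it. This saves more in the penalty than it can cost in
the fidelity term, so no minimizer has an entry in a wrong position.
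The ingredients have precedents. Tropp \cite{Tropp04} uses the decrease
of the $\ell^1$-norm under this substitution for basis pursuit with
exact data, where there is no fidelity term. Improving a competitor by
an orthogonal projection is the usual proof of the representer theorem
\cite{SHS01}. The error estimate on the support, which ends our proof,
is standard; see \cite{Tropp06} and \cite[Theorem~4.3]{LST11}. Our
contribution is to show that these elementary steps alone give the full
result of \cite{GN16}. No cited result is used in the proofs.

\subsection{Content of the paper}
Section~\ref{se:weighted} fixes the notation and absorbs the quadratic
penalty into the scalar product of the data space. In
Section~\ref{se:convex} we state and prove the result of Grasmair and
Naumova, and compare the proof with the earlier ones.
Section~\ref{se:nonconvex}, which is not needed for the main result,
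applies the same argument to non-convex penalties.

\section{Multi-Penalty Regularization and Weighted Least Squares}
\label{se:weighted}

We begin with notation. Throughout, $\alpha>0$ and $0<\beta\le\infty$.
The value $\beta=\infty$ stands for single-penalty regularization, in
which $v$ is fixed at $0$ and the last term of \eqref{eq:multi} is
dropped. We fix $I\subset\{1,\dots,N\}$ with complement $J$. A subscript
$I$ or $J$ selects entries of a vector or columns of a matrix. The
transpose of a matrix $M$ is $M^*$, and $\|M\|_\infty$ is its largest
absolute row sum, so that
\[
  \|Mx\|_\infty\le\|M\|_\infty\|x\|_\infty,
  \qquad
  \|Mx\|_1\le\|M^*\|_\infty\|x\|_1 .
\]
Empty vectors and matrices have norm zero. Following \cite{GN16}, we
consider for $c>d>0$ the signal class
\[
  \mathcal S_{c,d,I}:=\bigl\{(u^\dagger,v^\dagger):
  \supp(u^\dagger)=I,\ |u_i^\dagger|>c\text{ for }i\in I,\
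  \|v^\dagger\|_\infty<d\bigr\}.
\]

\begin{definition}
Let $\beta$ be fixed. A parameter $\alpha>0$ is \emph{admissible} for
$\mathcal S_{c,d,I}$ if, for all data \eqref{eq:model} with
$(u^\dagger,v^\dagger)\in\mathcal S_{c,d,I}$, every minimizer $(u,v)$
of $T_{\alpha,\beta}$ satisfies $\supp(u)=I$. If such a parameter
exists, $\mathcal S_{c,d,I}$ is a \emph{set of exact support recovery}.
\end{definition}

We equip $\R^m$ with the scalar product
\[
  \langle a,b\rangle_W:=\langle Wa,b\rangle,
  \qquad W:=\Bigl(\Id+\frac{AA^*}{\beta}\Bigr)^{-1},
\]
where $W=\Id$ for $\beta=\infty$, and we write $A_\beta:=WA$. The next
lemma is the reduction of \cite[Lemma~1]{GN16} and
\cite[Theorem~3.1]{CHL17}. Working with the residual shortens its proof.

\begin{lemma}\label{le:reduce}
For every $u$, the function $T_{\alpha,\beta}(u,\cdot)$ has a unique
minimizer, and its minimal value is
\[
  F(u):=\frac12\|Au-y\|_W^2+\alpha\|u\|_1 .
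\]
\end{lemma}

\begin{proof}
The case $\beta=\infty$ is trivial. Otherwise the function is a strictly
convex quadratic. At its minimizer we have $v=-A^*r/\beta$, where
$r:=A(u+v)-y$. Hence $Au-y=r-Av=W^{-1}r$ and
$\|r\|_2^2+\beta\|v\|_2^2=\langle r,W^{-1}r\rangle=\|Au-y\|_W^2$.
\end{proof}

It therefore suffices to study the minimizers of $F$. They exist because
$F$ is continuous and coercive.

\section{Exact Support Recovery---Convex Setting}\label{se:convex}

The conditions of \cite{GN16} involve the inverse of
$G:=A_{\beta,I}^*A_I=A_I^*WA_I$, which exists exactly when $A_I$ is
injective. In that case
\[
  P:=A_IG^{-1}A_{\beta,I}^*
\]
is the $W$-orthogonal projection onto the range of $A_I$, since it maps
into this range and $A_I^*W(\Id-P)=0$. We abbreviate the four norms
appearing in \cite{GN16} by
\[
\begin{aligned}
  \mu&:=\|A_{\beta,J}^*A_IG^{-1}\|_\infty,&\qquad
  \nu&:=\|A_{\beta,J}^*(\Id-P)A\|_\infty,\\
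  \kappa&:=\|G^{-1}A_{\beta,I}^*A\|_\infty,&
  \sigma&:=\|G^{-1}\|_\infty .
\end{aligned}
\]
The main result is the following. It contains
\cite[Proposition~2]{GN16} for $\beta<\infty$ and
\cite[Proposition~1]{GN16} for $\beta=\infty$.

\begin{proposition}\label{pr:main}
Let $0<\beta\le\infty$, let $A_I$ be injective, and let $\mu<1$. Then
every $\alpha>0$ with
\begin{equation}\label{eq:alpha}
  \frac{d\nu}{1-\mu}\le\alpha<\frac{c-d\kappa}{\sigma}
\end{equation}
is admissible for $\mathcal S_{c,d,I}$, the upper bound being $+\infty$
if $I=\emptyset$. In particular, $\mathcal S_{c,d,I}$ is a set of exact
support recovery if
\begin{equation}\label{eq:ratio}
  \frac cd>\kappa+\frac{\nu\sigma}{1-\mu}.
\end{equation}
\end{proposition}

\begin{proof}
Condition \eqref{eq:ratio} says that the interval \eqref{eq:alpha} has
positive length, so only the first claim needs proof. Let $y$ be given
by \eqref{eq:model} with $(u^\dagger,v^\dagger)\in\mathcal S_{c,d,I}$.

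\smallskip
\emph{Step 1: Minimizers vanish on $J$.}
Put $K:=G^{-1}A_{\beta,I}^*A_J$, so that $A_IK=PA_J$ and
$\|K^*\|_\infty=\mu$. Given $u\in\R^N$, define $\tilde u$ by
\[
  \tilde u_I:=u_I+Ku_J,\qquad \tilde u_J:=0 .
\]
The triangle inequality gives
$\|\tilde u\|_1\le\|u\|_1-(1-\mu)\|u_J\|_1$. The vector
$h:=Au-A\tilde u=(\Id-P)A_Ju_J$ is $W$-orthogonal to the range of $A_I$,
which contains $A\tilde u-Au^\dagger$. Therefore
\begin{equation}\label{eq:fit}
  \frac12\|Au-y\|_W^2-\frac12\|A\tilde u-y\|_W^2
  =\frac12\|h\|_W^2-\langle h,Av^\dagger\rangle_W,
\end{equation}
where
\begin{equation}\label{eq:noise}
  \langle h,Av^\dagger\rangle_W
  =\langle u_J,A_{\beta,J}^*(\Id-P)Av^\dagger\rangle
  \le\nu\|v^\dagger\|_\infty\|u_J\|_1 .
\end{equation}
Together these yield
\begin{equation}\label{eq:gain}
  F(u)-F(\tilde u)\ge
  \bigl(\alpha(1-\mu)-\nu\|v^\dagger\|_\infty\bigr)\|u_J\|_1 .
\end{equation}
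The factor in parentheses is positive. This is clear if $\nu=0$, and
otherwise $\nu\|v^\dagger\|_\infty<\nu d\le\alpha(1-\mu)$. Thus every
minimizer $u$ of $F$ has $u_J=0$.

\smallskip
\emph{Step 2: Minimizers vanish nowhere on $I$.}
Let $u$ be a minimizer and $g:=A_{\beta,I}^*(Au-y)$. For $i\in I$, the
unit vector $e_i$, and all $t\in\R$,
\begin{equation}\label{eq:coordinate}
  0\le F(u-te_i)-F(u)\le-tg_i+\frac{t^2}{2}G_{ii}+\alpha|t| .
\end{equation}
Taking small $t$ of either sign shows that $|g_i|\le\alpha$. Since
$u_J=0$, we have $g=G(u_I-u_I^\dagger)-A_{\beta,I}^*Av^\dagger$, and so
\begin{equation}\label{eq:error}
  \|u_I-u_I^\dagger\|_\infty\le\sigma\|g\|_\infty+\kappa d .
\end{equation}
By \eqref{eq:alpha} this is less than $c$. As $|u_i^\dagger|>c$ on $I$,
we conclude that $\supp(u)=I$.
\end{proof}

\begin{remark}
The proof gives slightly more than was claimed. By \eqref{eq:error}, the
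signs of $u^\dagger$ are recovered too. The minimizer is unique, because
$F$ is strictly convex on the subspace $\{u_J=0\}$. Finally,
\eqref{eq:gain} holds for every $u$, so any pair $(u,v)$ that minimizes
$T_{\alpha,\beta}$ up to an error $\varepsilon$ satisfies
\[
  \|u_J\|_1\le
  \frac{\varepsilon}{\alpha(1-\mu)-\nu\|v^\dagger\|_\infty}.
\]
\end{remark}

\begin{remark}
In contrast to \cite{GN16,Fuchs05,Wainwright09,Tropp06}, we neither
construct a solution nor solve a restricted problem. There is thus
nothing to certify, and no second argument is needed to pass from one
minimizer to all of them.

The proof in \cite{vdGB09} shares this advantage. It introduces a
subgradient of the $\ell^1$-norm at the minimizer, eliminates $u_I$ from
the two blocks of the optimality system, pairs the result with $u_J$
using the sign condition on the subgradient, and identifies the
quadratic form of a Schur complement as a squared norm. That computation
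can be viewed as the derivative of our comparison along the segment from
$u$ to $\tilde u$. By comparing the endpoints instead, Step~1 needs only
the triangle inequality and the expansion of a square. All that remains
of the optimality system is the bound $|g_i|\le\alpha$, which is read
off from \eqref{eq:coordinate}.
\end{remark}

\section{Exact Support Recovery---Non-Convex Setting}
\label{se:nonconvex}

To show that convex analysis has really been removed from the argument,
we replace $\|u\|_1$ in \eqref{eq:multi} and in $F$ by
$\|u\|_p^p=\sum_i|u_i|^p$ with $0<p<1$. Algorithms for this functional
are studied in \cite{NP14,KMN21}. Now $u=0$ is a local minimizer of $F$
for all data, so local optimality conditions alone cannot identify the
support. Our two comparisons still apply, because $t\mapsto|t|^p$ is
subadditive, a property used for exact data in \cite{GrN03}. For
$I\ne\emptyset$ we set
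\[
  \mu_p:=\max_{j\in J}\sum_{i\in I}|K_{ij}|^p,
  \qquad L:=\max_{i\in I}G_{ii},
\]
with $\mu_p=0$ if $J=\emptyset$.

\begin{proposition}
Let $A_I$ be injective, $\mu_p<1$, and $c>d\kappa$. Then every
$\alpha>0$ with
\[
  \frac{d\nu}{1-\mu_p}\Bigl(\frac{Nd}{2}\Bigr)^{1-p}
  \le\alpha<
  \frac{1}{2L^{1-p}}\Bigl(\frac{c-d\kappa}{\sigma}\Bigr)^{2-p}
\]
is admissible for $\mathcal S_{c,d,I}$ with respect to the global
minimizers of the functional with penalty $\alpha\|u\|_p^p$.
\end{proposition}

\begin{proof}
Lemma~\ref{le:reduce} does not depend on the penalty on $u$. With
$\tilde u$ and $h$ as before, subadditivity gives
$\|\tilde u\|_p^p\le\|u\|_p^p-(1-\mu_p)\|u_J\|_p^p$. By \eqref{eq:fit},
passing from $u$ to $\tilde u$ raises the fidelity term by
\[
  \Delta:=\langle h,b\rangle_W-\frac12\|h\|_W^2,
  \qquad b:=(\Id-P)Av^\dagger=(\Id-P)A_Jv_J^\dagger .
\]
We have $\Delta\le\langle h,Av^\dagger\rangle_W$ and also
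$\Delta\le\frac12\|b\|_W^2=\frac12\langle b,Av^\dagger\rangle_W$.
Applying \eqref{eq:noise} once as it stands and once with $v_J^\dagger$
in place of $u_J$, we obtain
\[
  \Delta\le\nu\|v^\dagger\|_\infty
  \min\Bigl\{\|u_J\|_1,\frac{Nd}{2}\Bigr\}
  \le\nu\|v^\dagger\|_\infty\Bigl(\frac{Nd}{2}\Bigr)^{1-p}\|u_J\|_p^p .
\]
As in Step~1, the lower bound on $\alpha$ forces $u_J=0$ for every
minimizer $u$.

For such $u$, inequality \eqref{eq:coordinate} holds with $\alpha|t|^p$
in place of $\alpha|t|$. The choice $t=g_i/G_{ii}$ gives
$|g_i|^{2-p}\le2\alpha L^{1-p}$. By the upper bound on $\alpha$, the
right hand side of \eqref{eq:error} is again less than $c$, and hence
$\supp(u)=I$.
\end{proof}

\end{document}
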